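# One Interval of Excitation is Insufficient, and Two Suffice, for Finite-Order Continuous Estimators to Recover from a Jump in a Noise-Free Vector Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy pumping turns an interval exciting regressor into a persistently exciting one, which permits the exponential estimation of a constant $\theta\in\mathbb R^q$ from the noise-free regression $\mathbf Y=\Omega\theta$. We ask whether this can be done again after $\theta$ jumps at an unknown time. For $q\ge2$ the answer is negative, even though one interval of excitation after the jump determines the new value. Every deterministic continuous-time estimator made of finitely many well-posed ordinary differential equations, with arbitrary non-Zeno resets and data stacks, has a worst-case ultimate error at least as large as the jump. The same holds for finite-order discrete-time recursions with a continuous update. On the other hand, suppose that the number of jumps has a known bound $m$. Then two consecutive intervals of excitation after the last jump suffice for exponential convergence of a finite-order estimator without resets. If the regressor is scalar, one interval suffices, and the least order of a locally Lipschitz estimator without resets is exactly $(m+1)(q+1)$.

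**Keywords:** Parameter estimation, Interval excitation, Alertness, Energy pumping, Fundamental limitations

## 1. Introduction and Problem Formulation

Persistent excitation (PE) gives two things to the gradient estimator of a linear regression equation (LRE). The first is exponential convergence [2]. The second is that convergence starts afresh whenever the parameter jumps, with no need to detect the jump.

The first benefit is now available under interval excitation (IE). Concurrent and composite learning obtain it by storing data [3, 4]. Korotina, Romero, Aranovskiy, Bobtsov and Ortega [1] obtain it with differential equations alone. They reduce the LRE to one with a scalar regressor by dynamic regressor extension and mixing (DREM) [5]. They then operate the LRE generator of [6] with the pumping-and-damping principle of [7], which produces a new regressor that is PE. Later work established that, for constant parameters, IE is equivalent to identifiability, and gave further on-line estimators that converge under it [8, 9].

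PE produced in this way does not carry the second benefit. In the continuous-time generator of [1], the error of the new LRE is an entry of a vector $\tilde x$ that obeys $\dot{\tilde x}=A\tilde x$ while the parameter is constant. Pumping makes $A+A^\top\ge0$, so once a jump has displaced $\tilde x$ from zero its norm cannot decrease. This suggests the question studied here: *can a generator be made to fire again, by itself, when the parameter jumps and the regressor is once more IE?*

The schemes known to us use something more. The resets in [9] occur at known jump times. The alert estimator of [10] uses a sliding window, which in continuous time is an infinite-dimensional memory. The hybrid estimator of [11] needs only IE for constant parameters but assumes PE for piecewise constant ones. The directional forgetting scheme of [13] gives ultimate boundedness under PE on a subspace. The closest work is that of Glushchenko and Lastochkin [12], who detect jumps with a residual and then reset their filters. Their Assumption 1 asks for excitation after the jump and also after the estimator's own reset. We are not aware of a result that says whether such additions are needed.

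We consider, in continuous time (CT) and discrete time (DT), the noise-free LRE
$$
\mathbf Y(t)=\Omega(t)\theta(t),\qquad \mathbf Y\in\mathbb R^n,\quad \Omega\in\mathbb R^{n\times q}, \tag{1}
$$
where $\theta$ is piecewise constant and its jump times are unknown. The contributions are the following.

**C1** For $q\ge2$, no deterministic finite-order estimator with continuous, well-posed dynamics recovers from every single jump that is followed by IE. In the worst case it does no better than an estimator that ignores the jump. In CT this remains true with arbitrary non-Zeno resets, switching logic and data stacks.

**C2** Given a bound $m$ on the number of jumps, we construct two exponentially convergent estimators without resets. The first is for a scalar regressor and needs one exciting interval after the last jump. The second is for a general regressor and needs two.

**C3** Every locally Lipschitz estimator without resets that solves either problem has order at least $(m+1)(q+1)$. Our first estimator attains this bound.

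Lower bounds on memory are known for other streaming problems, counted in bits [14] or in real coordinates [15, 16, 17]. Proving them with the Borsuk–Ulam theorem or invariance of domain is a classical idea; see [18] and, for recent uses, [16, 17]. Those works obtain finite bounds for the computation of a prescribed quantity. Here only the limit of the estimate is prescribed, and **C1** excludes every finite order already for two parameters.

Section 2 collects definitions and tools, and Section 3 proves **C1**–**C3**. Their scope is discussed in Section 4. Section 5 exhibits the obstruction in the identification of a first-order plant, and Section 6 concludes.

**Notation.** Time is denoted by $t$ in both CT and DT, and in DT an integral over $[a,b)$ means a sum. The vectors $e_i$ form the standard basis, and $|\cdot|$ is the Euclidean norm. As in [1], $\mathfrak d[x]=\mathfrak p[x]=\dot x$ in CT, whereas $\mathfrak d[x](t)=x(t+1)$ and $\mathfrak p[x](t)=x(t+1)-x(t)$ in DT. We set $\nu(s):=1$ in CT and $\nu(s):=1+s$ in DT.

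## 2. Background Material

**Definition 1.** A *scenario* is a pair $(\Omega,\theta)$ in which $\Omega$ is bounded and $\theta$ is piecewise constant with finitely many jumps. In CT both are piecewise continuous and right-continuous. Its *data* are the signals $(\Omega,\mathbf Y)$ of (1). We write $\theta_\star$ for the final value of $\theta$, and $\tau$ for the first time from which $\theta\equiv\theta_\star$.

The regressor is *exciting* on $[a,b)$ if $\int_{[a,b)}\Omega^\top\Omega>0$. The class $\mathcal S(m,r)$ consists of the scenarios with at most $m$ jumps whose regressor is exciting on each of $r$ consecutive bounded intervals
$$
[\tau,\,T_1),\ [T_1,T_2),\ \dots,\ [T_{r-1},T_r).
$$
The class $\mathcal S_{\rm mix}(m)$ consists of the scenarios in $\mathcal S(m,1)$ with $\Omega=\Delta I_q$ for a scalar signal $\Delta$. This is the form of LRE delivered by DREM.

Every scenario in $\mathcal S(m,1)$ is identifiable, and causally so. Indeed, for each $s<t$ consider the set of constant vectors that fit the data on $[s,t)$. The nonempty ones are nested affine subspaces. For $t\ge T_1$ the smallest of them is $\{\theta_\star\}$.

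**Definition 2.** An *admissible estimator* has a configuration $(\sigma,x)$, where $\sigma$ belongs to an arbitrary set and $x\in\mathbb R^{N(\sigma)}$ with $N(\sigma)<\infty$. At certain times, called *events*, the configuration is replaced according to an arbitrary rule. Otherwise $\sigma$ is constant and $x$ follows the first of the equations
$$
\mathfrak d[x]=f_\sigma(t,x,\Omega,\mathbf Y),\qquad \hat\theta=h_\sigma(t,x,\Omega,\mathbf Y). \tag{2}
$$
The maps $h_\sigma$ are arbitrary, and we require the following.

**A1** Each $f_\sigma$ is continuous on an open set that contains the trajectories. In CT, solutions are unique in forward time.

**A2** The execution starts from a fixed configuration and exists for all time. Its restriction to $[0,t]$ is determined by the data on $[0,t]$ in CT, and on $[0,t)$ in DT. Its continuation is determined by $t$, the configuration at $t$ (after any event at $t$), and the data on $[t,\infty)$.

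**A3** Suppose that $\theta$ is constant and, in CT, that $\Omega$ is $C^\infty$. Then there are finitely many events in each bounded interval in CT, and finitely many in total in DT.

A *Lipschitz estimator of order $N$* is an admissible estimator without events, with $x\in\mathbb R^N$, whose $f$ is locally Lipschitz in $(x,\Omega,\mathbf Y)$, locally uniformly in $t$.

The variable $\sigma$ may contain logic states and a data stack of unlimited size. In DT, resets driven by a clock can be included in $f_\sigma$ and need not be counted as events.

We use three standard facts.

- In the absence of events, the state at a fixed time depends continuously on finitely many parameters that enter the data smoothly. For a Lipschitz estimator the dependence is locally Lipschitz [20].
- A continuous map from the boundary of $[-1,1]^{N+1}$ to $\mathbb R^N$ takes the same value at some pair $s,-s$. This is the Borsuk–Ulam theorem [21].
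- The Brouwer degree $\deg(F,U,y)$ is defined for bounded open $U\subset\mathbb R^d$, continuous $F:\bar U\to\mathbb R^d$ and $y\notin F(\partial U)$. It is invariant under homotopies that avoid $y$ on $\partial U$, and locally constant in $y$. It satisfies additivity and excision, and is multiplicative for product maps. If it is nonzero, then $y\in F(U)$ [21].

Our estimators are assembled from the following variant of the generator of [1]. In it the term $\rho\Phi$ pumps and the factor $1-\Phi$ ends the growth.

**Lemma 1 (Pumping cell).** Fix $\rho>0$. Let $a\ge0$ and $b\in\mathbb R^q$ be bounded signals, piecewise continuous in CT, with $b=0$ whenever $a=0$. Consider
$$
\mathfrak p[\Phi]=\gamma\,(a+\rho\Phi),\qquad \mathfrak p[Y]=\gamma\,(b+\rho Y),\qquad \gamma:=\frac{1-\Phi}{\nu(a+\rho\Phi)}, \tag{3}
$$
with $\Phi(0)=0$ and $Y(0)=0$. Put $\lambda:=e^{-\rho}$ in CT and $\lambda:=1/(1+\rho)$ in DT.

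**P1** $\Phi$ is nondecreasing with values in $[0,1)$. If $\int_{[0,t)}a=0$, the cell is *at rest* at $t$, meaning that $\Phi(t)=0$ and $Y(t)=0$. Otherwise $\Phi(t)>0$.

**P2** $Y$ is bounded. If $\Phi\not\equiv0$, then $1-\Phi(t)=O(\lambda^t)$.

**P3** If $b=ac$ on $[s,s')$ for a constant vector $c$, then $Y-\Phi c$ is either identically zero or nowhere zero on $[s,s']$.

*Proof.* In CT, $\frac{d}{dt}(1-\Phi)=-(a+\rho\Phi)(1-\Phi)$, so $\Phi<1$ and $\gamma>0$. The first equation of (3) then keeps $\Phi\ge0$. In DT,
$$
\Phi(t+1)=\frac{\Phi+a+\rho\Phi}{1+a+\rho\Phi}\in[0,1)
$$
by induction. The rest of **P1** follows from (3).

In both cases the ratio $\omega:=\Phi/(1-\Phi)$ satisfies
$$
\mathfrak p[\omega]=\rho\omega+\frac{a}{1-\Phi}\ge\rho\omega .
$$
Since $1-\Phi=1/(1+\omega)$, this gives the rate in **P2**. If $\Phi\not\equiv0$, then $\gamma$ is integrable and $Y$ is bounded by Gronwall's inequality. Otherwise $Y\equiv0$.

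Finally, $E:=Y-\Phi c$ satisfies $\mathfrak p[E]=\rho\gamma E$ on $[s,s')$ with $\gamma>0$, which proves **P3**. ∎

Given cells $(\Phi_j,Y_j)$, $j=0,\dots,m$, we define the estimate
$$
\hat\theta:=\sum_{j=0}^m Y_j\prod_{i>j}(1-\Phi_i). \tag{4}
$$

**Lemma 2 (Selection of the last active cell).** Let every cell satisfy the hypotheses of Lemma 1. Suppose that $\Phi_J\not\equiv0$, that $Y_J\equiv\Phi_J\theta_\star$, and that the cells with $j>J$ are always at rest. Then $\hat\theta(t)-\theta_\star=O(\lambda^t)$.

*Proof.* We have
$$
\hat\theta-\theta_\star=(1-\Phi_J)\Big[-\theta_\star+\sum_{j<J}Y_j\prod_{j<i<J}(1-\Phi_i)\Big],
$$
and **P2** applies. ∎

## 3. Main Results

We begin with the negative result **C1**.

**Proposition 1 (One interval is insufficient).** Let $q\ge2$. Fix an admissible estimator, a vector $\theta_0\in\mathbb R^q$, and numbers $R>0$ and $\kappa\in(0,1)$. There is a scenario in $\mathcal S(1,1)$ with $\theta(0)=\theta_0$ and $|\theta_\star-\theta_0|=R$ such that
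$$
\limsup_{t\to\infty}|\hat\theta(t)-\theta_\star|\ge\kappa R. \tag{5}
$$
The scenario can be chosen with the following properties.

**F1** $\Omega$ is exciting before the jump, and $q-1$ of its columns form a PE regressor.

**F2** In CT, $\Omega$ and $\mathbf Y$ are $C^\infty$.

*Proof.* Suppose that no such scenario exists. We show in turn that

- the estimator must remember the direction of the last nonzero pulse of the regressor;
- it cannot do so for many pulses without an event;
- it can therefore be forced to violate **A3**.

All rows of $\Omega$ but the first are taken to be zero, so we treat $\Omega$ as a row vector. Put $t_j:=2-2^{-j}$ in CT and $t_j:=q+j$ in DT. In DT let $\chi_j$ be the indicator of $\{t_j\}$. In CT let $\chi_j$ be a nonzero $C^\infty$ function with compact support in $(t_j,t_{j+1})$, whose derivatives of orders $0,\dots,j$ are bounded by $2^{-j}$.

On $[0,t_0)$ apply a fixed exciting regressor, which in CT is $C^\infty$ and vanishes near $t_0$. A *word* is a sequence $w=(w_0,\dots,w_{L-1})$ of *letters* in the closed unit ball of $\mathbb R^q$. It defines data on $[0,t_L)$ by
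$$
\Omega=\chi_jw_j^\top\ \text{ on }[t_j,t_{j+1}),\qquad \mathbf Y=\Omega\theta_0. \tag{6}
$$
In CT all the data used below vanish near every $t_j$. Hence, by **A2**, the word determines the configuration $C(w)$ at time $t_L$.

With $\eta:=\sqrt{1-\kappa^2}$ define
$$
v(s):=\eta e_2-s\kappa e_1\quad(-1\le s\le1),\qquad d_\pm:=R(\eta e_1\pm\kappa e_2).
$$
Then $0<|v(s)|\le1$, $|d_\pm|=R$, and
$$
v(\pm1)^\top d_\pm=0,\qquad d_+-d_-=2\kappa R\,e_2. \tag{7}
$$

*(i) The last pulse must be remembered.* Let $w^+$ and $w^-$ be words of the same length $L$, whose last nonzero letters are multiples of $v(1)$ and $v(-1)$ respectively. We claim that $C(w^+)\ne C(w^-)$.

Continue both words from $t_L$ with the same periodic regressor, made of pulses along $e_1,e_3,\dots,e_q$. In CT take it to be $C^\infty$ and zero near $t_L$. For the word $w^\pm$, let $\theta$ jump from $\theta_0$ to $\theta_0+d_\pm$ at the beginning of the interval occupied by its last nonzero letter.

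By the first identity in (7), the jump leaves the data (6) unchanged. By the second, the two scenarios have the same data from $t_L$ on. Since $\eta\neq0$, the vector $v(\pm1)$ together with $e_1,e_3,\dots,e_q$ spans $\mathbb R^q$. Thus both scenarios belong to $\mathcal S(1,1)$, and both satisfy **F1** and **F2**.

If $C(w^+)=C(w^-)$, the two estimates coincide from $t_L$ on. The two final parameters are $2\kappa R$ apart, so one of the scenarios satisfies (5). This contradicts our supposition and proves the claim.

*(ii) An event can always be forced.* Let $w$ be any word, of length $L$. Write $C(w)=(\sigma,x)$ and $N:=N(\sigma)$. We claim that some extension of $w$ by $N+1$ letters produces an event in $(t_L,t_{L+N+1}]$.

Assume that none does. The extension by $u_1,\dots,u_{N+1}$ then ends in a configuration $(\sigma,X(u_1,\dots,u_{N+1}))$, where $X$ is continuous with values in $\mathbb R^N$. We choose amplitudes $\epsilon_1,\dots,\epsilon_{N+1}\in(0,1]$, one after another, so that for every $i$ the map
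$$
X_i(s_1,\dots,s_i):=X\big(\epsilon_1v(s_1),\dots,\epsilon_iv(s_i),0,\dots,0\big)
$$
sends each pair of opposite faces of $[-1,1]^i$ to disjoint sets.

For the faces $s_i=\pm1$ this holds by step (i), for any $\epsilon_i>0$. For $l<i$, the images under $X_{i-1}$ of the faces $s_l=\pm1$ are disjoint compact sets, so they are a positive distance apart. Moreover,
$$
X_i(s_1,\dots,s_i)\to X_{i-1}(s_1,\dots,s_{i-1})\quad\text{uniformly as }\epsilon_i\to0 .
$$
A sufficiently small $\epsilon_i$ therefore preserves all the earlier separations.

By the Borsuk–Ulam theorem, $X_{N+1}(s)=X_{N+1}(-s)$ for some $s$ on the boundary of $[-1,1]^{N+1}$. The points $s$ and $-s$ lie on opposite faces, which is a contradiction.

*(iii) Violation of* **A3**. Starting from the empty word, apply step (ii) repeatedly. We obtain an infinite word that, by **A2**, produces infinitely many events while $\theta\equiv\theta_0$. In DT this contradicts **A3**. In CT set $\Omega=0$ for $t\ge2$. Every derivative of $\Omega$ tends to zero as $t\uparrow2$, so $\Omega$ is $C^\infty$. The forced events all lie in $[1,2)$, which again contradicts **A3**. ∎

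We turn to **C2**. With a scalar regressor, a jump appears in the data as soon as $\Delta\ne0$. Each cell can then be fired by the residual of the preceding one. A residual of this type is used in [12] to trigger resets.

**Proposition 2 (Cascade for the mixed LRE).** Consider $m+1$ cells (3) with inputs
$$
a_j=g_j\Delta^2,\qquad b_j=g_j\Delta\mathbf Y,\qquad g_0:=1,\qquad g_{j}:=|\Phi_{j-1}\mathbf Y-\Delta Y_{j-1}|^2\quad(j\ge1), \tag{8}
$$
and the estimate (4). This is a Lipschitz estimator of order $(m+1)(q+1)$. For every scenario in $\mathcal S_{\rm mix}(m)$, all signals are bounded and $\hat\theta(t)-\theta_\star=O(\lambda^t)$, with a constant that depends on the scenario.

*Proof.* Boundedness follows from Lemma 1 by induction on $j$.

The value of $\theta$ on a segment where $\Delta\equiv0$ does not affect the data. Absorb such segments into their neighbours, and merge neighbours that have equal values. We may then assume that there are times $0=\tau_0<\dots<\tau_J<\tau_{J+1}=\infty$, with $J\le m$, such that
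$$
\theta=\theta_j\ \text{on }[\tau_j,\tau_{j+1}),\qquad \int_{[\tau_j,\tau_{j+1})}\Delta^2>0 ,
$$
consecutive values $\theta_j$ differ, and $\theta_J=\theta_\star$. We prove for $j=0,\dots,J$ that

(a) $a_j=0$ on $[0,\tau_j)$;

(b) $Y_j=\Phi_j\theta_j$ for all $t\le\tau_{j+1}$;

(c) $\int_{[\tau_j,\tau_{j+1})}a_j>0$.

Property (a) gives $b_j=a_j\theta_j$ on $[0,\tau_{j+1})$, so it implies (b) by **P3**. For $j=0$, (a) is vacuous and (c) holds because $g_0=1$.

Assume the three properties for $j$. On $[0,\tau_{j+1})$ we have
$$
g_{j+1}=\Phi_j^2\Delta^2|\theta-\theta_j|^2=0,
$$
since $\Phi_j=0$ before $\tau_j$ and $\theta=\theta_j$ afterwards. If $j<J$, this is (a) for $j+1$. In that case $E:=Y_j-\Phi_j\theta_{j+1}$ takes at $\tau_{j+1}$ the value $\Phi_j(\tau_{j+1})(\theta_j-\theta_{j+1})$, which is nonzero by (c) and **P1**. By **P3**, $E$ does not vanish on $[\tau_{j+1},\tau_{j+2})$. There $a_{j+1}=\Delta^4|E|^2$, which gives (c) for $j+1$.

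For $j=J<m$, the same computation gives $g_{J+1}\equiv0$, so all cells above $J$ remain at rest. Lemma 2 completes the proof. ∎

For a general regressor we place in front of each cell an extension of Kreisselmeier type [19], followed by mixing [5].

**Proposition 3 (Two intervals suffice).** Let $W:=[\,\Omega\ \ \mathbf Y\,]$. For $j=0,\dots,m$ define symmetric matrices of size $q+1$ by
$$
\mathfrak p[G_j]=\frac{g_j\,(1-\operatorname{tr}G_j)}{\nu\big(g_j\operatorname{tr}(W^\top W)\big)}\,W^\top W,\qquad G_j(0)=0,\qquad G_j=:\begin{bmatrix}\Psi_j&Z_j\\ Z_j^\top&*\end{bmatrix}, \tag{9}
$$
where $g_0:=1$, $g_{j+1}:=\det G_j$ and $\Psi_j\in\mathbb R^{q\times q}$. Drive the $j$-th cell (3) with
$$
a_j=\det\Psi_j,\qquad b_j=\operatorname{adj}(\Psi_j)Z_j,
$$
and use the estimate (4). This is a Lipschitz estimator of order $\frac12(m+1)(q+1)(q+4)$. For every scenario in $\mathcal S(m,2)$, all signals are bounded and $\hat\theta(t)-\theta_\star=O(\lambda^t)$, with a constant that depends on the scenario.

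*Proof.* *(i) Boundedness.* Taking traces in (9) and arguing by induction on $j$, we find that $\operatorname{tr}G_j<1$ and that $G_j$ is positive semidefinite and nondecreasing. Thus each $g_j$ is nonnegative and nondecreasing, and for every vector $z$,
$$
G_j(t)z=0\iff W(s)z=0\ \text{ for (almost) all } s<t \text{ with } g_j(s)>0. \tag{10}
$$
Since $G_j\ge0$, the vector $Z_j$ lies in the range of $\Psi_j$. Hence $b_j=0$ whenever $a_j=0$, and Lemma 1 applies to every cell.

*(ii) Counting the jumps.* We claim that $g_j(t)>0$ implies at least $j$ jumps before $t$, for $0\le j\le m+1$. This is trivial for $j=0$. Assume it for $j$, and suppose that at most $j$ jumps occur before $t$. Then every $s<t$ with $g_j(s)>0$ comes after all these jumps, so $\theta(s)$ is the same vector $c$ for all such $s$. By (10), $G_j(t)\operatorname{col}(c,-1)=0$, and so $g_{j+1}(t)=0$. This proves the claim.

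In particular $\det G_m\equiv0$. Let $J$ be the first index with $\det G_J\equiv0$. For $j>J$ we have $g_j\equiv0$ and $G_j\equiv0$, so these cells remain at rest.

*(iii) The first interval activates stage $J$.* Put $\zeta:=\operatorname{col}(\theta_\star,-1)$. From time $\tau$ on,
$$
W\operatorname{col}(\xi,\beta)=\Omega(\xi+\beta\theta_\star).
$$
Hence the only vectors annihilated by $W$ throughout $[\tau,T_1)$, or throughout $[T_1,T_2)$, are the multiples of $\zeta$.

We show that $g_J(T_1)>0$. Let $i\le J$ be the largest index with $g_i(\tau)>0$. If $i=J$ there is nothing to prove. Otherwise $g_{i+1}=0$ on $[0,\tau]$, so $G_{i+1}\zeta\equiv0$ by (10), and therefore $J=i+1$.

By (10), the kernel of $G_i(T_1)$ is contained in $\operatorname{span}\zeta$. If it contained $\zeta$, then $G_i\zeta\equiv0$, because $W\zeta=0$ from $\tau$ on. This would contradict $i<J$. So $G_i(T_1)$ is nonsingular, that is, $g_J(T_1)>0$.

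*(iv) The second interval identifies $\theta_\star$.* By step (iii) and (10), $\ker G_J(t)\subset\operatorname{span}\zeta$ for $t\ge T_2$. Since $G_J(t)$ is singular, equality holds. Consequently $\Psi_J(t)>0$ for $t\ge T_2$, and $\Phi_J\not\equiv0$.

By monotonicity, $G_J\zeta=0$ at all times. Hence $Z_J=\Psi_J\theta_\star$ and $b_J=a_J\theta_\star$, and **P3** gives $Y_J\equiv\Phi_J\theta_\star$. The conclusion follows from Lemma 2. ∎

Both constructions use one stage for each value of the parameter. The next result, which is **C3**, shows that linear growth in $m$ cannot be avoided.

**Proposition 4 (Lower bound on the order).** Let $m\ge0$ and $q,r\ge1$. Suppose that a Lipschitz estimator of order $N$ satisfies $\hat\theta\to\theta_\star$ for every scenario in $\mathcal S_{\rm mix}(m)$, or for every scenario in $\mathcal S(m,r)$. Then
$$
N\ge(m+1)(q+1).
$$

*Proof.* Fix a pulse $\Omega_0$ on $[0,T)$ that is exciting on $r$ consecutive subintervals. In the mixed case take $\Omega_0=I_q$. On $[(i-1)T,iT)$, for $i=1,\dots,m+1$, apply a shifted copy of $\epsilon_i\Omega_0$ with $\theta=\theta_i$, where $\epsilon_i\in\mathbb R$. Afterwards let $\Omega=0$.

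Let $X_j(\epsilon_1,\theta_1,\dots,\epsilon_j,\theta_j)$ be the state at time $(m+1)T$ when $\epsilon_i=0$ for all $i>j$. This is a locally Lipschitz map on $\mathbb R^{j(q+1)}$, and $X_{j+1}(p,0,\theta)=X_j(p)$. If $\epsilon_j\ne0$, the data are those of a scenario in the given class with $\theta_\star=\theta_j$. Since the later data are zero,
$$
\text{on the set }\{\epsilon_j\neq0\},\text{ the value of }X_j\text{ determines }\theta_j. \tag{11}
$$

We prove by induction on $j=0,\dots,m+1$ that, with $d:=j(q+1)$, there are a bounded open set $U\subset\mathbb R^d$ and a smooth map $\phi:\mathbb R^N\to\mathbb R^d$ such that
$$
0\notin\phi(X_j(\partial U)),\qquad \deg(\phi\circ X_j,U,0)\ne0. \tag{12}
$$
For $j=0$ the set $U$ is a point and the degree is one. Assume (12) for some $j\le m$.

*(i) The amplitude of the next pulse adds one dimension.* Fix $\theta^+\ne\theta^-$ and define the continuous map
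$$
\Gamma(p,\epsilon):=X_{j+1}(p,\epsilon,\theta^\pm)\quad\text{for }\pm\epsilon\ge0 .
$$
By compactness there are $\delta,\bar\epsilon>0$ with $|\phi\circ\Gamma|>\delta$ on $\partial U\times[-\bar\epsilon,\bar\epsilon]$. By (11), the compact sets $\Gamma(\bar U,\bar\epsilon)$ and $\Gamma(\bar U,-\bar\epsilon)$ are disjoint. Choose a smooth $\psi:\mathbb R^N\to\mathbb R$ that equals $\bar\epsilon$ on the first and $-\bar\epsilon$ on the second. Put $F:=(\phi,\psi)\circ\Gamma$.

Let $y=(y',y'')$ with $|y'|<\delta$ and $|y''|<\bar\epsilon$. The homotopy
$$
\big(\phi(\Gamma(p,\mu\epsilon)),\ \mu\,\psi(\Gamma(p,\epsilon))+(1-\mu)\epsilon\big),\qquad 0\le\mu\le1,
$$
avoids $y$ on the boundary of $U\times(-\bar\epsilon,\bar\epsilon)$. It joins $(\phi\circ X_j)\times\mathrm{id}$ to $F$, and so
$$
\deg\big(F,U\times(-\bar\epsilon,\bar\epsilon),y\big)=\deg(\phi\circ X_j,U,y')=\deg(\phi\circ X_j,U,0)\ne0 .
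$$

The set $F(\bar U\times\{0\})=(\phi,\psi)(X_j(\bar U))$ is a Lipschitz image of a compact subset of $\mathbb R^d$, so it has measure zero in $\mathbb R^{d+1}$. Choose $y$ outside it. By additivity, the degree is nonzero on one of the halves $\epsilon>0$ and $\epsilon<0$. The two cases are symmetric, so assume the first. By excision,
$$
\deg(F,V,y)\ne0,\qquad V:=U\times(\epsilon',\bar\epsilon),
$$
for some small $\epsilon'>0$.

*(ii) Its parameter adds $q$ dimensions.* Take an open ball $B$ centred at $\theta^+$, so small that $(\phi,\psi)\circ X_{j+1}\ne y$ on $\partial V\times\bar B$. On the compact set $\bar V\times\bar B$, (11) gives a function $\ell$ with
$$
\ell\big(X_{j+1}(p,\epsilon,\theta)\big)=\theta .
$$
It is continuous, because a continuous map from a compact set to $\mathbb R^N$ is a quotient map onto its image. Extend $\ell$ to $\mathbb R^N$ by Tietze's theorem, and set
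$$
\phi':=\big((\phi,\psi)-y,\ \ell-\theta^+\big).
$$

In the first block of $\phi'\circ X_{j+1}$, replace $\theta$ by $\theta^++\mu(\theta-\theta^+)$. This homotopy has no zero on the boundary of $V\times B$. At $\mu=0$ it is the product of $F-y$ and $\theta\mapsto\theta-\theta^+$. Hence $\deg(\phi'\circ X_{j+1},V\times B,0)\ne0$. The same holds for a smooth map that is uniformly close to $\phi'$ on $X_{j+1}(\bar V\times\bar B)$. This proves (12) for $j+1$.

*(iii) Conclusion.* For $j=m+1$, (12) implies that $\phi(\mathbb R^N)$ contains a neighbourhood of the origin in $\mathbb R^{(m+1)(q+1)}$. A smooth image of a space of lower dimension has measure zero, so $N\ge(m+1)(q+1)$. ∎

## 4. Discussion

- For $m\ge1$, the least order of a convergent Lipschitz estimator is as follows, in both CT and DT.

| Regressor | Exciting intervals after the last jump | Least order |
|---|---|---|
| Scalar, $\Omega=\Delta I_q$ | one | $(m+1)(q+1)$ |
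| General, $q\ge2$ | one | no finite order |
| General | two | between $(m+1)(q+1)$ and $\frac12(m+1)(q+1)(q+4)$ |

- The bound (5) is sharp as $\kappa\to1$, since the constant estimate $\hat\theta\equiv\theta_0$ has error $R$.

- The obstruction has a simple cause. When $q\ge2$, the first measurement after a jump may agree with the old parameter and still be indispensable for finding the new one. The estimator must therefore retain every pulse, in case it turns out to be the last. Continuity prevents a much weaker pulse from erasing the one before it, so the retained pulses accumulate.

- Assumption **A3** cannot be dropped in DT. At each step, append the new rows of $[\Omega\ \mathbf Y]$ to a stack. Scan the stack from newest to oldest, and delete each row whose regressor lies in the span of the newer regressors kept. At most $q$ rows remain, and for every $s$ the regressors kept from times $\ge s$ span all those received since $s$. From $T_1$ on, the stack thus consists of $q$ independent equations for $\theta_\star$. This rule is discontinuous. Proposition 1 shows that it has no non-Zeno counterpart in CT.

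- CT estimators with delay lines, such as that of [10], are infinite-dimensional and are not covered by Definition 2. For schemes based on detection and reset, Proposition 1 shows that some hypothesis beyond IE after the jump is needed, as is indeed assumed in [12].

- With a PE regressor, the gradient estimator has order $q$ and recovers from any finite number of jumps. By Proposition 4, no Lipschitz estimator does this from a fixed finite number of exciting intervals. In this precise sense generated PE is weaker than PE of the measured regressor.

- The negative results remain valid for any noise model that includes zero noise. Propositions 2 and 3 make no claim of robustness, since arbitrarily small noise may fire all the cells.

## 5. Application to Identification of a CT Plant Subject to a Fault

The proof of Proposition 1 uses very weak pulses. We now show that, for Lipschitz estimators in CT, exact recovery fails even when the level and the duration of the excitation are known. Consider the plant
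$$
\dot y_p=a_py_p+b_pu_p,\qquad y_p(0)=1, \tag{13}
$$
written in the form (1) with $\mathbf Y=\dot y_p$, $\Omega=[\,y_p\ \ u_p\,]$ and $\theta=\operatorname{col}(a_p,b_p)$. Identifiers that use filters instead of $\dot y_p$ are included, with the filter states counted in $x$. The nominal parameter is $\operatorname{col}(-1,1)$.

**Proposition 5.** For every CT Lipschitz estimator there are a feedback $u_p=k(t)y_p$, with $k(t)\in[0,1]$ piecewise constant, and a single jump from the nominal parameter to some $\theta_\star\in\{-2\}\times[2,3]$, such that
$$
\int_\tau^{\tau+2}\Omega^\top\Omega\ge\tfrac1{200}I_2 \tag{14}
$$
and $\hat\theta$ does not converge to $\theta_\star$.

*Proof.* Let $N$ be the order, and put $K:=(1-\frac1{N+2},1)\subset(\frac12,1)$. For $1\le L\le N+2$ and $k_1,\dots,k_L\in K$, use the gain $1$ on $[0,1)$, the gain $k_j$ on $[j,j+1)$, and the gain $0$ for $t\ge L+1$. At $\tau=L$ let the parameter jump to
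$$
\theta_\star=\operatorname{col}(-2,\ 1+1/k_L).
$$
On $[L,L+1)$ the closed-loop pole is $k_L-1$, with or without the jump. The data before $L+1$ are therefore those of the nominal plant, and $e^{-1}\le y_p\le1$ there. Afterwards $\dot y_p=-2y_p$ and $u_p=0$. Since $\int_0^1e^{-4s}ds>0.24$,
$$
\int_\tau^{\tau+2}\Omega^\top\Omega\ \ge\ e^{-2}\begin{bmatrix}1.24&k_L\\ k_L&k_L^2\end{bmatrix}.
$$
The least eigenvalue of the right side is at least its determinant divided by its trace, which is at least $0.06\,e^{-2}/1.49>1/200$. This proves (14).

Suppose that $\hat\theta\to\theta_\star$ in all these scenarios. Let $S_L(k_1,\dots,k_L)\in\mathbb R^{N+1}$ be the value of $(x,y_p)$ at time $L+1$. It determines all later data and estimates, hence $\theta_\star$, and hence $k_L$. Once $k_L$ is known, the locally Lipschitz equation for $(x,y_p)$ has a unique solution backward in time on $[L,L+1]$. For $L\ge2$ this determines $S_{L-1}(k_1,\dots,k_{L-1})$.

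By induction, every $S_L$ is injective. Thus $S_{N+2}$ is a continuous injection of $K^{N+2}$ into $\mathbb R^{N+1}$, which contradicts the Borsuk–Ulam theorem. ∎

The fault in this proof leaves the current closed-loop pole unchanged, but its effect extends to faults that do move the pole. Suppose that $h$ is continuous, and keep the feedback and the jump time of the offending scenario. For each $t$, the estimate $\hat\theta(t)$ is continuous in the post-jump parameter. A bound $|\hat\theta(t)-\theta_\star|\le\beta(t)\to0$, valid for all nearby faults that move the pole, would pass to the offending fault in the limit. So no such common bound exists.

## 6. Conclusions and Future Research

For a constant parameter, identifiability of a noise-free LRE implies on-line exponential estimation with finitely many states [1, 8]. For $q\ge2$ we have shown that a single jump at an unknown time destroys this implication for every admissible estimator. When the number of jumps has a known bound, a second interval of excitation restores it. For the mixed LRE one interval is enough, and each further jump costs a Lipschitz estimator exactly $q+1$ states.

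We have not determined the exact order in the two-interval case. Another open problem is to design cascades with thresholds that tolerate noise when the jumps and the excitation have a known minimum size.

## Appendix. List of Acronyms

| Acronym | Meaning |
|---|---|
| CT | Continuous time |
| DREM | Dynamic regressor extension and mixing |
| DT | Discrete time |
| IE | Interval excitation |
| LRE | Linear regression equation |
| PE | Persistent excitation |
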